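\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\pdata}{p_{\mathrm{data}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\esc}{\varepsilon_{\mathrm{sc}}}
\newcommand{\ecm}{\varepsilon_{\mathrm{cm}}}
\newcommand{\fex}{f^{\mathrm{ex}}}
\newcommand{\nm}[1]{\Vert #1\Vert_{L^2}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asmp}{Assumption}
\newtheorem{rmk}{Remark}

\title{A short proof of the convergence guarantee\\ for consistency models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Lyu, Chen and Feng that a Consistency Model
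(CM) with small $L^2$ score and consistency errors samples a smooth data distribution in one step
with small $W_2$ error. The original proof imports a score perturbation lemma, which rests on strong
log-concavity of a posterior distribution and on Talagrand's transport inequality. We replace this
input by two derivatives of a Gaussian convolution and the Cauchy--Schwarz inequality. Our proof
(1) needs no additional assumption; (2) uses no functional inequality and no Gr\"onwall argument;
(3) applies to every time grid; and (4) lowers the dependence on the Lipschitz constant $L_s$ of the
score from $L_s^{3/2}$ to $L_s$, with explicit constants.
\end{abstract}

\section{Introduction}

Score-based generative models turn noise into data by solving a differential equation driven by a
learned score \citep{Song2021}, and each step of the solver costs a network evaluation. Consistency
Models (CMs), introduced by \citet{Song2023}, learn the solution map of the probability flow ODE, so
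that one evaluation produces a sample. They are trained to return the same output before and after
one step of a numerical solver.

\citet{Lyu2023} proved that this local requirement suffices: if it holds approximately in $L^2$, then
the output is close to the data distribution in Wasserstein-2 ($W_2$) distance. Their discretization
error is of order $d^{1/2}h$ in dimension $d$ with step size $h$, and the data need not be
log-concave. The hard part is to show that the score moves at speed $O(d^{1/2})$ along a typical
trajectory, when it is only assumed to be Lipschitz in space. For this they quote the score
perturbation lemma of \citet{Chen2023ODE}. We show that this part has an elementary proof, and that
the rest of the argument can be shortened as well.

\subsection{Our contributions}

We keep the two conditions that \citet{Lyu2023} place on the data:

\smallskip\noindent
{\bf A1} Every marginal of the forward process has an $L_s$-Lipschitz score.\\
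{\bf A2} $\pdata$ has a finite second moment.

\smallskip\noindent
In informal terms, the theorem we reprove is the following.

\begin{thm}[\citealp{Lyu2023}]\label{thm:informal}
Assume {\bf A1} and {\bf A2}. A Lipschitz CM whose score and consistency errors are $O(\varepsilon)$
in $L^2$, on a long and fine enough time grid, maps Gaussian noise in one step to a distribution
within $O(\varepsilon)$ of $\pdata$ in $W_2$.
\end{thm}

Its precise form consists of Theorem 2, Theorem 3 and Corollary 4 of that paper. Our statements with
the same numbers imply them (Remark \ref{rmk:compare}).

{\bf Score perturbation by Cauchy--Schwarz.} Let $Y=X+\beta Z$, where $Z$ is an independent standard
Gaussian, and let $G$ and $H$ be the gradient and Hessian of the log-density of $X$, evaluated at
$X$. The log-density $F(y,\beta)$ of $Y$ satisfies
\[
\nabla^2F=\E[H\mid Y]+\Cov(G\mid Y),\qquad
-\partial_\beta\nabla F=\E[HZ\mid Y]+\Cov(G,G^\top Z\mid Y).
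\]
The first identity is usually a way to estimate $\nabla^2F$. We read it in the other direction:
{\bf A1} already bounds both Hessians, so $\Cov(G\mid Y)\preceq 2L_sI_d$, whatever the shape of the
posterior. Cauchy--Schwarz in the second identity then bounds $\partial_\beta\nabla F$ by
$O(L_sd^{1/2})$ in $L^2$.

{\bf Any time grid, and a smaller error.} We write the error of one solver step as an exact integral.
The discretization errors then add up to at most a multiple of $h$ times the $L^2$ length of the path
traced by the score. This makes the Gr\"onwall estimate and the geometrically refined grid of the
original proof unnecessary. Since the posterior need not be log-concave, we may also take $\beta$ of
order one instead of $L_s^{-1/2}$, which saves a factor $L_s^{1/2}$.

\subsection{Prior works}

{\bf Guarantees for CMs.} The setting and the statements are those of \citet{Lyu2023}. We also take
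from them the telescoping sum along an exact trajectory, which goes back to the asymptotic analysis
of \citet{Song2023}, and the couplings in Sections \ref{app:onestep} and \ref{app:multi}. Later
analyses change the hypotheses or the metric. \citet{Li2024} and \citet{Dou2024} study training and
statistical error in $W_1$. \citet{Chen2025} assume consistency along the exact flow, so that no
solver error arises. \citet{Jain2025} give KL bounds for a multistep sampler, and
\citet{Spagnoletti2026} derive multistep bounds from stability properties of the denoiser. The
simplest complete proof of Theorem \ref{thm:informal} at its stated rate that we know from the
literature is still that of \citet{Lyu2023} together with Appendix B of \citet{Chen2023ODE}.

{\bf Score perturbation.} Refining a lemma of \citet{Lee2022}, \citet{Chen2023ODE} bound the mean
squared time derivative of the score along the flow by $O(L_s^2d(L_s+1/t))$. They restart the heat
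flow at most $1/(2L_s)$ before the current time, which makes the posterior strongly log-concave. They
then pass from transport cost to relative entropy by Talagrand's inequality, estimate the entropy,
and change variables to reach the Ornstein--Uhlenbeck process. We borrow the idea of restarting and
the change of variables. The steps between them are replaced by Lemma \ref{lem:noise}, and the bound
becomes $O(L_s^2d(1+1/t))$. Related derivatives have been estimated without {\bf A1}
\citep{JainZhang2025,Brosse2026,Gao2026}. In that generality the root mean square acceleration of the
flow at a fixed noise level can be of order $d^{5/4}$ \citep{Gao2026}, so those estimates do not
supply the order $d^{1/2}$ needed here.

{\bf Posterior identities.} The identities we use are standard. The smoothed score is a posterior
mean of the rescaled noise, by Tweedie's formula \citep{Efron2011}, and also of the unsmoothed score
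\citep[see][]{DeBortoli2024}. The formula for $\nabla^2F$ appears, for instance, in
\citet{LiYan2024}, where the covariance is bounded through a Poincar\'e inequality. The bound
$\E|G|^2\le L_sd$ is familiar from Langevin sampling \citep{Vempala2019}. All of these are derived
below, and our contribution is the way they are combined.

\section{Preliminary}

\subsection{Diffusion Models}

The forward process is the Ornstein--Uhlenbeck (OU) process started from $\pdata$. Its marginal $p_t$
is the law of $e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$, where $X_0\sim\pdata$ and $Z\sim\N(0,I_d)$ are
independent. Adding independent Gaussians shows that, for $0\le r\le t$ and $X\sim p_r$ independent
of $Z$,
\begin{equation}\label{eq:ou}
e^{-(t-r)}X+\sqrt{1-e^{-2(t-r)}}\,Z\sim p_t .
\end{equation}
For $t>0$ the density $p_t(x)$ is positive and smooth in $(t,x)$, and it solves
$\partial_tp_t=\nabla\cdot\big((x+\nabla\log p_t)\,p_t\big)$. This is the continuity equation of the
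\textit{probability flow ODE}
\begin{equation}\label{eq:ode}
\dot x_t=-x_t-S_t,\qquad S_t:=\nabla\log p_t(x_t).
\end{equation}
Fix an early stopping time $\delta>0$ and a final time $T>\delta$. Under {\bf A1} the vector field is
globally Lipschitz in $x$, so the flow of \eqref{eq:ode} exists in both directions on $[\delta,T]$.
It carries $p_\delta$ to $p_t$, because $p_t(x_t)\det(\partial x_t/\partial x_\delta)$ is constant in
$t$ by the continuity equation and Liouville's formula. From now on $(x_t)_{\delta\le t\le T}$ is one
random solution of \eqref{eq:ode} with $x_t\sim p_t$ for every $t$.

\subsection{Consistency Models}

The exact consistency function sends a point of a trajectory to the position of that trajectory at
time $\delta$, that is, $\fex(x_t,t)=x_\delta$. A CM is an approximation $f_\theta$ of $\fex$,
parametrized so that
\begin{equation}\label{eq:boundary}
f_\theta(x,\delta)=x .
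\end{equation}
Distillation uses a score model $s_\phi$ and a grid $\delta=t_1<\dots<t_N=T$ with steps
$h_k=t_{k+1}-t_k$. One backward step of the exponential integrator gives
\begin{equation}\label{eq:ei}
\hat x_{t_k}=e^{h_k}x_{t_{k+1}}+(e^{h_k}-1)\,s_\phi(x_{t_{k+1}},t_{k+1}),
\end{equation}
and training penalizes the mean squared difference between $f_\theta(x_{t_{k+1}},t_{k+1})$ and
$f_\theta(\hat x_{t_k},t_k)$.

\section{Main Results}

We write $f_{\theta,t}=f_\theta(\cdot,t)$, and $\nm{U}=(\E|U|^2)^{1/2}$ for a random vector $U$.
Appendix \ref{app:symbols} lists the remaining notation.

\subsection{Assumptions}

The first five assumptions are those of \citet{Lyu2023}. Two concern the data.

\begin{asmp}\label{a:moment}
$m_2^2:=\E_{X_0\sim\pdata}|X_0|^2<\infty$.
\end{asmp}

\begin{asmp}\label{a:score-lip}
For some $L_s\ge1$ and all $t\in[0,T]$, the map $\nabla\log p_t$ is $L_s$-Lipschitz.
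\end{asmp}

Three concern the trained models.

\begin{asmp}\label{a:score-err}
$\nm{s_\phi(x_{t_k},t_k)-\nabla\log p_{t_k}(x_{t_k})}\le\esc$ for $1\le k\le N$.
\end{asmp}

\begin{asmp}\label{a:cm-err}
$\nm{f_\theta(x_{t_{k+1}},t_{k+1})-f_\theta(\hat x_{t_k},t_k)}\le\ecm h_k$ for $1\le k<N$.
\end{asmp}

\begin{asmp}\label{a:cm-lip}
For some $L_f\ge1$ and all $1\le k\le N$, the map $f_{\theta,t_k}$ is $L_f$-Lipschitz.
\end{asmp}

The sixth assumption of \citet{Lyu2023} prescribes steps of size $h$ that are halved repeatedly near
time $\delta$. We only need a name for the mesh size.

\begin{asmp}\label{a:grid}
$h_k\le h$ for $1\le k<N$.
\end{asmp}

\subsection{$W_2$ error guarantee for one-step sampling}

Put $M=d^{1/2}\vee m_2$ and $\kappa=(e^h-1)/h$, so that $\kappa<2$ when $h\le1$. All our bounds are
expressed through
\begin{equation}\label{eq:E}
\Err(t):=t\,(\ecm+\kappa L_f\esc)+10\,\kappa L_fL_sd^{1/2}h\,(t+2t^{1/2}).
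\end{equation}
The main estimate compares the CM with the exact consistency function.

\begin{thm}[see Section \ref{app:main} of Appendix]\label{thm:map}
Under Assumptions \ref{a:score-lip}--\ref{a:grid}, for $1\le n\le N$,
\[
\nm{f_\theta(x_{t_n},t_n)-\fex(x_{t_n},t_n)}\le\Err(t_n).
\]
\end{thm}

It gives a bound for an arbitrary input distribution, and then for Gaussian input.

\begin{thm}[see Section \ref{app:onestep} of Appendix]\label{thm:w2}
Under Assumptions \ref{a:moment}--\ref{a:grid}, for every probability measure $\mu$ on $\R^d$ and
$1\le n\le N$,
\[
W_2(f_{\theta,t_n}\sharp\mu,\,p_\delta)\le L_fW_2(\mu,p_{t_n})+\Err(t_n).
\]
\end{thm}

\begin{cor}[see Section \ref{app:onestep} of Appendix]\label{cor:onestep}
Under Assumptions \ref{a:moment}--\ref{a:grid}, the one-step output $q_1=f_{\theta,T}\sharp\N(0,I_d)$
satisfies
\[
W_2(q_1,\pdata)\le\sqrt2\,ML_fe^{-T}+\Err(T)+M\sqrt{3\delta}.
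\]
In particular, $W_2(q_1,\pdata)\lesssim\varepsilon$ whenever
\[
\delta\lesssim\frac{\varepsilon^2}{M^2},\quad
T\ge\log\frac{ML_f}{\varepsilon},\quad
h\lesssim1\wedge\frac{\varepsilon}{(T+T^{1/2})L_fL_sd^{1/2}},\quad
\ecm\lesssim\frac{\varepsilon}{T},\quad
\esc\lesssim\frac{\varepsilon}{L_fT}.
\]
\end{cor}

For $\varepsilon\le1$, a uniform grid with $O(L_fL_sd^{1/2}/\varepsilon)$ points therefore suffices,
up to logarithmic factors.

\begin{rmk}\label{rmk:compare}
For bounded $h$, since $L_s\ge1$,
\[
\Err(t)\lesssim t\,(\ecm+L_f\esc+L_fL_s^{3/2}d^{1/2}h)+t^{1/2}L_fL_sd^{1/2}h .
\]
The right side is the error term in Theorems 2 and 3 of \citet{Lyu2023}. At $t=T>1/L_s$ its last
summand is at most $TL_fL_s^{3/2}d^{1/2}h$, which gives their Corollary 4.

Their proof also takes $h$ to be bounded, since it absorbs $e^{2h_k+1}$ into a constant. This
convention is necessary. Take $\pdata=\N(0,I_d)$, a unit vector $v$, $h_k\equiv h$,
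$s_\phi(x,t)=-x+\esc v$ and $f_\theta(x,t)=x+\kappa(t-\delta)\esc v$. Then $\fex(x,t)=x$ and
$\ecm=0$, and the error in Theorem \ref{thm:map} equals $\kappa(t_n-\delta)\esc$.
\end{rmk}

\subsection{$W_2$ error guarantee for multistep sampling}

The multistep guarantee of \citet{Lyu2023} inherits the improvement. Given grid times
$t_{n_2},t_{n_3},\dots$, start from $z_1\sim q_1$ and set
\begin{equation}\label{eq:multi}
z_k=f_\theta\Big(e^{-(t_{n_k}-\delta)}z_{k-1}+\sqrt{1-e^{-2(t_{n_k}-\delta)}}\,\xi_k,\ t_{n_k}\Big),
\qquad k\ge2,
\end{equation}
with fresh noise $\xi_k\sim\N(0,I_d)$. Let $q_k$ be the law of $z_k$.

\begin{cor}[see Section \ref{app:multi} of Appendix]\label{cor:multi}
Under Assumptions \ref{a:moment}--\ref{a:grid}, for $k\ge2$,
\[
W_2(q_k,p_\delta)\le L_fe^{-(t_{n_k}-\delta)}\,W_2(q_{k-1},p_\delta)+\Err(t_{n_k}).
\]
If every $t_{n_k}$, $k\ge2$, equals the same grid time $\hat t\ge\delta+\log(2L_f)$, then
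\[
W_2(q_k,\pdata)\le2\Err(\hat t)+2^{1-k}\big(\sqrt2\,ML_fe^{-T}+\Err(T)\big)+M\sqrt{3\delta}.
\]
\end{cor}

\section{Conclusion}

The convergence guarantee for CMs follows from differentiation under the integral sign, integration
by parts, and the Cauchy--Schwarz and triangle inequalities. The reason is that a Lipschitz bound on
the score at two times already controls the one posterior covariance that matters. The resulting
bound is linear in $L_s$ and holds on any grid.

Three limitations remain. First, we treat the theorem in the arXiv version of \citet{Lyu2023}, and so
we assume a Lipschitz bound on the learned map. Second, the training errors are assumed to be small
and are not derived from a learning procedure. Third, we do not revisit the extensions in that paper
to total variation and to data with bounded support, which are deduced from the $W_2$ bounds by
separate arguments.

\appendix

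\section{Common Symbols}\label{app:symbols}

\begin{itemize}
\item $|\cdot|$ is the Euclidean norm and $\Vert\cdot\Vert_{\mathrm{op}}$ the operator norm.
$A\preceq B$ means that $B-A$ is positive semidefinite.
\item $\nabla$ acts on the space variable, and a dot is a total derivative in time.
\item For a random vector $U$ and a random scalar $V$, $\Cov(U)$ is the covariance matrix and
$\Cov(U,V)$ is the vector $\E[UV]-\E[U]\,\E[V]$.
\item $f\sharp\mu$ is the law of $f(U)$ when $U\sim\mu$, and $W_2(\mu,\nu)$ is the infimum of
$\nm{U-U'}$ over couplings of $U\sim\mu$ and $U'\sim\nu$.
\item $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$. The symbols $\vee$ and $\wedge$
stand for maximum and minimum.
\end{itemize}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:map}}\label{app:main}

We begin with the response of the score to a change in the amplitude of the noise.

\begin{lem}\label{lem:noise}
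Let $p=p_r$ for some $r>0$, and let $X\sim p$ and $Z\sim\N(0,I_d)$ be independent. For $\beta>0$ let
\[
F(y,\beta)=\log\E\,p(y-\beta Z)
\]
be the log-density of $Y=X+\beta Z$. If $\Vert\nabla^2\log p\Vert_{\mathrm{op}}\le L$ and
$\nabla^2F(\cdot,\beta)\preceq LI_d$ on $\R^d$, then
\[
\nm{\nabla F(Y,\beta)}\le\sqrt d/\beta,\qquad
\nm{\partial_\beta\nabla F(Y,\beta)}\le(1+\sqrt2)\,L\sqrt d .
\]
\end{lem}

\begin{proof}
Put $G=\nabla\log p(X)$ and $H=\nabla^2\log p(X)$, so that $\nabla p(X)=p(X)G$ and
$\nabla^2p(X)=p(X)(H+GG^\top)$. A subscript $y$ denotes conditioning on $Y=y$. Under this
conditioning $X=y-\beta Z$, and the Gaussian law of $Z$ is reweighted by
$p(y-\beta Z)/e^{F(y,\beta)}$.

As $p$ is the convolution of a probability measure with a Gaussian density, $p$ and its derivatives
are bounded, and $\int\Delta p=0$. We may therefore differentiate under the expectation defining $F$.
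All conditional moments below are finite, because $\nabla\log p$ grows at most linearly. One
derivative gives $\nabla F=\E_y[G]$ and $\partial_\beta F=-\E_y[G^\top Z]$. A second gives, by the
quotient rule,
\begin{align}
\nabla^2F&=\E_y[H+GG^\top]-\E_y[G]\,\E_y[G]^\top=\E_y[H]+\Cov_y(G),\label{eq:yy}\\
-\partial_\beta\nabla F&=\E_y[(H+GG^\top)Z]-\E_y[G]\,\E_y[G^\top Z]
=\E_y[HZ]+\Cov_y(G,G^\top Z).\label{eq:yb}
\end{align}
Gaussian integration by parts, $\E[Z\,p(y-\beta Z)]=-\beta\,\E[\nabla p(y-\beta Z)]$, shows that
$\nabla F=-\E_y[Z]/\beta$. The first claim follows by Jensen's inequality.

By \eqref{eq:yy} and the two Hessian bounds, $\Cov_y(G)\preceq2LI_d$. So $v^\top G$ has conditional
variance at most $2L$ for every unit vector $v$, and Cauchy--Schwarz yields
\begin{equation}\label{eq:cs}
|\Cov_y(G,G^\top Z)|^2=\sup_{|v|=1}\Cov_y(v^\top G,\,G^\top Z)^2\le2L\,\E_y[(G^\top Z)^2].
\end{equation}
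Now average over $y$. Without the conditioning, $G$ and $Z$ are independent. Since
$\E[\tr H+|G|^2]=\int\Delta p=0$, we get
\[
\E[(G^\top Z)^2]=\E|G|^2=-\E\tr H\le Ld .
\]
By \eqref{eq:cs}, the last term of \eqref{eq:yb} has $L^2$ norm at most $\sqrt2\,L\sqrt d$. The term
$\E_y[HZ]$ has $L^2$ norm at most $\nm{HZ}\le L\sqrt d$. Adding the two proves the second claim.
\end{proof}

The chain rule turns this into a bound along the probability flow.

\begin{lem}\label{lem:speed}
Under Assumption \ref{a:score-lip}, $\nm{\dot S_t}\le10\,L_s\sqrt{d/(t\wedge1)}$ for all
$t\in[\delta,T]$.
\end{lem}

\begin{proof}
Fix $t$, put $r=t-\frac12\log\big(1+(t\wedge1)\big)\in[t/2,t)$, and take $X$, $Z$ and $F$ as in Lemma
\ref{lem:noise}. For $u>r$ set $a=e^{u-r}$ and $\beta=\sqrt{a^2-1}$. By \eqref{eq:ou}, $p_u$ is the
law of $(X+\beta Z)/a$. Hence $\log p_u(x)=d\log a+F(ax,\beta)$, and
\begin{equation}\label{eq:scale}
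S_u=a\,\nabla F(ax_u,\beta),\qquad \nabla^2\log p_u(x)=a^2\,\nabla^2F(ax,\beta).
\end{equation}
Differentiate in $u$ with $r$ fixed. We have $\dot a=a$ and $\dot\beta=a^2/\beta$, and
$\frac{\dd}{\dd u}(ax_u)=-aS_u$ by \eqref{eq:ode}. Therefore
\[
\dot S_u=\big(I_d-\nabla^2\log p_u(x_u)\big)S_u+\frac{a^3}{\beta}\,\partial_\beta\nabla F(ax_u,\beta).
\]
Now take $u=t$, where $\beta^2=t\wedge1$ and $1\le a\le\sqrt2$. Assumption \ref{a:score-lip} at the
times $r$ and $t$, together with \eqref{eq:scale}, gives the hypotheses of Lemma \ref{lem:noise} with
$L=L_s$. As $ax_t$ has the law of $Y$,
\[
\nm{\dot S_t}\le\Big((1+L_s)\,a+(1+\sqrt2)\,L_sa^3\Big)\frac{\sqrt d}{\beta}
\le(4+4\sqrt2)\,\frac{L_s\sqrt d}{\beta}\le\frac{10\,L_s\sqrt d}{\beta}.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:map}]
Integrating $\frac{\dd}{\dd u}(e^{u-t_k}x_u)=-e^{u-t_k}S_u$ gives
$x_{t_k}=e^{h_k}x_{t_{k+1}}+\int_{t_k}^{t_{k+1}}e^{u-t_k}S_u\,\dd u$. Subtracting this from
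\eqref{eq:ei},
\[
\hat x_{t_k}-x_{t_k}=\int_{t_k}^{t_{k+1}}e^{u-t_k}
\Big(s_\phi(x_{t_{k+1}},t_{k+1})-S_{t_{k+1}}+\int_u^{t_{k+1}}\dot S_t\,\dd t\Big)\dd u .
\]
The weight $e^{u-t_k}$ has integral $e^{h_k}-1\le\kappa h_k$. By Minkowski's inequality and
Assumption \ref{a:score-err},
\[
\nm{\hat x_{t_k}-x_{t_k}}\le\kappa h_k\esc+\kappa h\int_{t_k}^{t_{k+1}}\nm{\dot S_t}\,\dd t .
\]
By \eqref{eq:boundary}, $\fex(x_{t_n},t_n)=x_\delta=f_\theta(x_{t_1},t_1)$. We telescope along the
trajectory, insert $f_\theta(\hat x_{t_k},t_k)$ in each term, and apply Assumptions \ref{a:cm-err}
and \ref{a:cm-lip}:
\begin{align*}
\nm{f_\theta(x_{t_n},t_n)-\fex(x_{t_n},t_n)}
&\le\sum_{k<n}\nm{f_\theta(x_{t_{k+1}},t_{k+1})-f_\theta(x_{t_k},t_k)}\\
&\le\sum_{k<n}\big(\ecm h_k+L_f\nm{\hat x_{t_k}-x_{t_k}}\big)\\
&\le t_n(\ecm+\kappa L_f\esc)+\kappa L_fh\int_\delta^{t_n}\nm{\dot S_t}\,\dd t .
\end{align*}
Since $\int_0^{t_n}(t\wedge1)^{-1/2}\,\dd t\le t_n+2t_n^{1/2}$, Lemma \ref{lem:speed} bounds the last
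line by $\Err(t_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:w2} and Corollary \ref{cor:onestep}}\label{app:onestep}

\begin{proof}[\bf Proof of Theorem \ref{thm:w2}]
Applying $f_{\theta,t_n}$ to both members of a coupling shows that
$W_2(f_{\theta,t_n}\sharp\mu,f_{\theta,t_n}\sharp p_{t_n})\le L_fW_2(\mu,p_{t_n})$. Since
$\fex(x_{t_n},t_n)\sim p_\delta$, Theorem \ref{thm:map} gives
$W_2(f_{\theta,t_n}\sharp p_{t_n},p_\delta)\le\Err(t_n)$. The triangle inequality combines the two
bounds.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor:onestep}]
Couple $e^{-t}X_0+\sqrt{1-e^{-2t}}\,Z$ with $Z$ at $t=T$, and with $X_0$ at $t=\delta$. This gives
\begin{align*}
W_2(\N(0,I_d),p_T)^2&\le e^{-2T}m_2^2+\big(1-\sqrt{1-e^{-2T}}\big)^2d\le2M^2e^{-2T},\\
W_2(p_\delta,\pdata)^2&\le(1-e^{-\delta})^2m_2^2+(1-e^{-2\delta})\,d\le3M^2\delta .
\end{align*}
The first line and Theorem \ref{thm:w2} with $n=N$ yield
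\begin{equation}\label{eq:first}
W_2(q_1,p_\delta)\le\sqrt2\,ML_fe^{-T}+\Err(T),
\end{equation}
and the second line then gives the stated bound. With the listed parameters, $\kappa\lesssim1$ and
every term is $\lesssim\varepsilon$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:multi}}\label{app:multi}

\begin{proof}[\bf Proof of Corollary \ref{cor:multi}]
Let $\mu_k$ be the law of the first argument of $f_\theta$ in \eqref{eq:multi}. By \eqref{eq:ou}, the
noising step that takes $q_{k-1}$ to $\mu_k$ takes $p_\delta$ to $p_{t_{n_k}}$. Using the same
$\xi_k$ on both members of a coupling gives
\[
W_2(\mu_k,p_{t_{n_k}})\le e^{-(t_{n_k}-\delta)}\,W_2(q_{k-1},p_\delta),
\]
and Theorem \ref{thm:w2} yields the recursion. When $t_{n_k}=\hat t$, its coefficient is at most
$1/2$, so $W_2(q_k,p_\delta)\le2^{1-k}W_2(q_1,p_\delta)+2\Err(\hat t)$. We conclude with
\eqref{eq:first} and $W_2(p_\delta,\pdata)\le M\sqrt{3\delta}$.
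\end{proof}

\end{document}
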